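# The Globally Ordered Data Model Has a Log-Concave Likelihood and Can Be Fitted in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 Method
3 An example
4 Conclusion
A Generic proofs
B GOD model proofs

**Abstract**

The Globally Ordered Data (GOD) model of Michel, Ramlaoui and Rudkiewicz describes an ordinal answer as the category that best fits a series of noisy comparisons. Its estimation procedure relies on a conjectured log-concavity of the likelihood and on coefficients computed in exponential time. We prove the conjecture, in strict form, for every number $m\ge2$ of categories, and we compute all the coefficients exactly in $O(m^5)$ operations. The weighted likelihood can therefore be maximized globally in polynomial time. The main tool is a second moment inequality for simple random walks confined by symmetric potentials.

**Keywords:** Ordinal data, Log-concavity, Maximum likelihood, Random walks, Change-point estimation

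## 1 Introduction

Model-based clustering of ordinal data requires a distribution on ordered categories that can be fitted quickly and reliably, because a weighted likelihood is maximized for every variable, cluster and iteration. For cumulative link models with log-concave noise, reliability comes from the concavity of the log-likelihood [Pratt, 1981]; see Sablica et al. [2026] for a recent treatment. These results use a continuous latent variable.

Another family of models generates the answer from discrete noisy comparisons. It starts with the Binary Ordinal Search (BOS) model of Biernacki and Jacques [2016]. Michel et al. [2024] proposed the GOD model, in which all the comparisons are made and then decoded optimally. They estimate its precision by ternary search, and they leave two questions open.

- The search is justified if the probability of each category is log-concave in the precision. This is their Conjecture 2. They checked numerically that each probability is unimodal for $m\le26$, which does not imply that the likelihood of a sample is unimodal.
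- Their computation of the likelihood takes $O(m^22^m)$ operations. They suggest that a polynomial algorithm may exist.

We settle both questions. A GOD observation is the position of the maximum of a random walk whose drift changes sign once. It is thus the maximum likelihood estimator of a Bernoulli change-point, as studied by Hinkley and Hinkley [1970], with ties broken uniformly. Log-concavity in the *position* is known for some related laws [Balabdaoui and Wellner, 2014; Chan et al., 2021], but we need it in the *parameter*. For Gaussian steps it would follow from the theorem of Prékopa [1973], or from the variance inequality of Brascamp and Lieb [1976]. These do not apply to $\pm1$ steps, and the tie-breaking adds a mixture, an operation which does not preserve log-concavity. Discrete Brascamp–Lieb inequalities exist under curvature conditions [Chen and Wang, 2026]; we prove the inequality that we need directly.

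We use three classical devices: passing to the sum and difference of two independent copies, as in correlation inequalities [Ginibre, 1970], the likelihood ratio order [Karlin, 1968], and ballot counting [Feller, 1968, Chapter III]. Section 2 states the results, Section 3 gives an example, and the appendices contain the proofs. No step relies on a computer verification.

## 2 Method

### 2.1 Probabilistic model

Let $m\ge2$, $\mu\in\{1,\dots,m\}$ and $\pi\in[\frac12,1]$. Throughout the paper,
$$q=1-\pi,\qquad \tau=\pi-q .$$

**Definition 1** (GOD model [Michel et al., 2024]). Let $E_k\in\{0,1\}^{m-1}$ consist of $k-1$ ones followed by $m-k$ zeros. Each coordinate of $E_\mu$ is independently kept with probability $\pi$ (a *correct* comparison) or flipped (a *wrong* one), which gives a vector $C$. The observation is uniform on $\operatorname{argmin}_k\|C-E_k\|_1$. Its law is denoted by $\Pr(x|\mu,\pi)$.

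Sorting the values of $C$ by their number $k$ of wrong comparisons gives
$$\Pr(x|\mu,\pi)=\sum_{k=0}^{m-1}u(\mu,x,k)\,\pi^{m-1-k}q^k, \tag{1}$$
where the coefficients $u(\mu,x,k)\ge0$ do not depend on $\pi$.

### 2.2 Parameter estimation

Given nonzero weights $W\in\mathbb R_+^m$, the goal is to maximize $\ell_W(\mu,\pi)=\sum_xW_x\log\Pr(x|\mu,\pi)$.

**Likelihood evaluation.** The model is invariant under $(x,\mu)\mapsto(m+1-x,m+1-\mu)$. We therefore assume $x\le\mu$ and set
$$a=x-1,\qquad d=\mu-x,\qquad b=m-\mu,\qquad N=d+b .$$

**Definition 2.** For $t\in[0,1]$, let $w_t(h)$ equal $0$ if $h<0$, $t$ if $h=0$, and $1$ if $h>0$. Let $H^-$ and $H$ be walks from $0$ with independent $\pm1$ steps. The first $d$ steps of $H$ go up with probability $q$. All the other steps of both walks go up with probability $\pi$. We define
$$L_t=\mathbb E\prod_{i=1}^aw_t(H^-_i),\qquad R_t=\mathbb E\prod_{i=1}^Nw_t(H_i).$$

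**Theorem 1** (Likelihood as an integral). $\displaystyle \Pr(x|\mu,\pi)=\int_0^1L_tR_t\,dt$.

**Computing the coefficients.** The integrand can be obtained by dynamic programming (Appendix B.1).

**Theorem 2** (Polynomial time). *All the coefficients $u(\mu,x,k)$ can be computed exactly with $O(m^5)$ operations on rational numbers of $O(m)$ bits.*

**Log-concavity.** The following theorem is our main result.

**Theorem 3** (Log-concavity of the GOD model). *For all $m\ge2$ and all $x,\mu\in\{1,\dots,m\}$,*
$$\frac{\partial^2}{\partial\pi^2}\log\Pr(x|\mu,\pi)<0\qquad\text{for }\tfrac12\le\pi<1 .$$
*In particular, $\pi\mapsto\Pr(x|\mu,\pi)$ is log-concave on $[\frac12,1]$.*

The proof has two parts. We first bound the curvature of $\log(L_tR_t)$ for fixed $t$. The difference between two independent copies of $H$, given their sum, is a symmetric confined walk whose law does not involve $\pi$, and Appendix A controls such walks. We then show that this curvature exceeds the variance created by the integral over $t$ (Appendices B.5 and B.6).

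**Method efficiency.** The procedure of Michel et al. [2024] now has an unconditional guarantee.

**Corollary 1.** *For each $\mu$, the function $\ell_W(\mu,\cdot)$ has a unique maximizer $\pi_\mu$ in $[\frac12,1]$. Let $0<\varepsilon<\frac12$. After an $O(m^5)$ precomputation, $O(m^3\log\frac1\varepsilon)$ operations suffice to locate every $\pi_\mu$ within $\varepsilon$ and to find $(\hat\mu,\hat\pi)$ with*
$$\ell_W(\hat\mu,\hat\pi)\ge\max\ell_W-2m\varepsilon\|W\|_1 .$$

*Proof.* By Theorem 3, $\ell_W(\mu,\cdot)$ is strictly concave, with possibly the value $-\infty$ at $1$. Ternary search encloses $\pi_\mu$ in an interval of length $\varepsilon$ with $O(\log\frac1\varepsilon)$ evaluations, each of cost $O(m^2)$ by (1). Let $\hat\pi_\mu$ be the left end of this interval. Since $u\ge0$, we have $\Pr(x|\mu,\pi_\mu)\le(1+2\varepsilon)^{m-1}\Pr(x|\mu,\hat\pi_\mu)$. We return the best of the $m$ pairs $(\mu,\hat\pi_\mu)$. □

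## 3 An example

For $m=4$ and $\mu=3$, the algorithm gives the following table.

| $x$ | $\sum_ku(3,x,k)y^k$ | probability |
|---|---|---|
| 1 | $\frac12y+y^2+y^3$ | $q(1+q^2)/2$ |
| 2 | $y+\frac12y^2$ | $\pi q(1+\pi)/2$ |
| 3 | $1+\frac12y$ | $\pi^2(1+\pi)/2$ |
| 4 | $y+\frac32y^2$ | $\pi q(2+q)/2$ |

The middle column sums to $(1+y)^3$, as it should. In the first row, the factor $1+q^2$ is log-convex and has no real root. Theorem 3 therefore cannot be proved by real-rootedness, or factor by factor.

## 4 Conclusion

The GOD likelihood is strictly log-concave in the precision and can be computed in polynomial time. Each univariate maximization inside a clustering algorithm based on this model can thus be solved globally, to any accuracy. This does not remove the local maxima of the mixture likelihood itself. The analogous log-concavity conjecture for the BOS model is not addressed here.

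## A Generic proofs

### A.1 Confined walks

A function $v:\mathbb Z\to\mathbb R_+$ is *peaked* if it is even and $v(z)\ge v(z+2)$ for all $z\ge0$. Products of peaked functions are peaked, and so is $z\mapsto v(z-1)+v(z+1)$.

**Definition 3.** A *confined walk* is a random path $Z_0,\dots,Z_n$, with steps $\zeta_k=Z_k-Z_{k-1}\in\{\pm1\}$, whose law is proportional to $\omega(Z_0)\prod_{k=1}^nv_k(Z_k)$. Here $\omega$ and the $v_k$ are peaked, and $\omega$ is supported on finitely many integers of the same parity. We set
$$\Phi=(Z_n-2Z_0)^2-n .$$

Appending a step with $v_{n+1}\equiv1$ adds an independent sign and does not change $\mathbb E\Phi$. We may thus assume $n\ge2$ in the proofs. When $n=0$, we read $\zeta_1$ as $0$ in the statements.

Let $\omega_1(j)=\omega(j-1)+\omega(j+1)$. Where $\omega_1(j)>0$, we define
$$\beta(j)=\frac{\omega(j-1)-\omega(j+1)}{\omega_1(j)},\qquad\varphi(j)=2\sum_{k\ge2}\big(|j|-k|\beta(j)|\big)_+ ,$$
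and we set $\varphi(j)=0$ elsewhere. Note that $\beta(j)=\mathbb E[\zeta_1|Z_1=j]$. For $k\ge2$, let $\gamma_k(j)=\mathbb E[-\zeta_k|Z_1=j]$.

**Lemma 1.** $\mathbb E\Phi\le\mathbb E\big[Z_0^2-2Z_0\zeta_1+\varphi(Z_1)\,|\gamma_2(Z_1)|\big]$.

*Proof.* Call a function *signed* if it is odd and nonnegative on positive integers. The walk is a Markov chain, it is invariant under $Z\mapsto-Z$, and it cannot change sign without visiting $0$. Hence, if $\psi$ is signed, so is $z\mapsto\mathbb E[\psi(Z_k)|Z_i=z]$ for $i\le k$, as one sees one step at a time.

Let $V_k(z)$ be the total weight $\prod_{l\ge k}v_l(Z_l)$ of the continuations from $Z_k=z$. It is peaked by backward induction. Therefore
$$\mathbb E[-\zeta_k|Z_{k-1}=z]=\frac{V_k(z-1)-V_k(z+1)}{V_k(z-1)+V_k(z+1)} \tag{2}$$
is signed, and so is $\mathbb E[-\zeta_k|Z_i=\cdot\,]$ for every $i<k$.

Given $(Z_{i-1},Z_{i+1})$, the mean of $\zeta_{i+1}-\zeta_i$ vanishes unless $Z_{i-1}=Z_{i+1}=z$, in which case it equals
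$$2\,\frac{v_i(z-1)-v_i(z+1)}{v_i(z-1)+v_i(z+1)} .$$
So its conditional mean given $Z_{i-1}$ is signed, and so is its conditional mean given $Z_{i+1}$. The first fact shows that $\gamma_k-\gamma_{k+1}$ is signed, whence $|\gamma_k|\le|\gamma_2|$. The second, with the Markov property at time $i+1$, gives $\mathbb E[(\zeta_{i+1}-\zeta_i)(-\zeta_k)]\ge0$ for $i+1<k$. Thus $\mathbb E[-\zeta_i\zeta_k]\ge\mathbb E[-\zeta_1\zeta_k]$ for all $i<k$.

We now expand
$$\Phi=Z_0^2-2Z_0\zeta_1+2\sum_{k\ge2}\Big(Z_0-\sum_{i<k}\zeta_i\Big)(-\zeta_k).$$
The $k$-th term of the sum has mean at most
$$\mathbb E[(Z_1-k\zeta_1)(-\zeta_k)]=\mathbb E[(Z_1-k\beta(Z_1))\gamma_k(Z_1)]\le\mathbb E\big[(|Z_1|-k|\beta(Z_1)|)_+\,|\gamma_2(Z_1)|\big].\qquad\square$$

The next lemma removes the potentials $v_k$. Given an even function $\Psi$, let
$$e(j)=\omega(j-1)\big[(j-2)^2-1-\Psi(j-1)\big]+\omega(j+1)\big[(j+2)^2-1-\Psi(j+1)\big]$$
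and $F(j)=\sum_{|i|\le j}e(i)$, with $F(-1)=0$. The indices $i$ and $j$ have the parity of $Z_1$.

**Lemma 2.** *Suppose that*
$$F(j)\le0\quad(j\ge0),\qquad F(j-2)+e(j)+\omega_1(j)\varphi(j)\le0\quad(j\ge1). \tag{3}$$
*Then $\mathbb E\Phi\le\mathbb E\Psi(Z_0)$.*

*Proof.* We have $Z_0^2-2Z_0\zeta_1=(Z_1-2\zeta_1)^2-1$. By Lemma 1 and (2), it suffices to show that
$$\sum_iv_1(i)\Big[\big(V_2(i-1)+V_2(i+1)\big)e(i)+\big(V_2(|i|-1)-V_2(|i|+1)\big)\omega_1(i)\varphi(i)\Big]\le0 .$$
This finite sum is bilinear in $(v_1,V_2)$. On a bounded part of a parity class, a peaked function is a nonnegative combination of indicators of centered intervals. We may therefore take $v_1=\mathbf 1_{[-j',j']}$ and $V_2=\mathbf 1_{[-j+1,j-1]}$, with $j'\ge0$ and $j\ge1$. The sum equals $2F(j')$ if $j'<j$, and $2[F(j-2)+e(j)+\omega_1(j)\varphi(j)]$ otherwise. □

### A.2 Second moment inequalities

**Theorem 4.** *Let $Z$ be a confined walk.*

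*(a) If $|Z_0|=1$ almost surely, then $\mathbb E\Phi\le1+2\,\mathbb E[-Z_0\zeta_1]$.*

*(b) Suppose that $\omega$ is supported in $\{0,\pm2\}$ and that $\omega(2)\le\rho\,\omega(0)$ with $\rho\le\frac12$. If $2\le\Psi(2)\le8$ and $\Psi(0)\ge\rho(8-\Psi(2))+2(3\rho-1)_+$, then $\mathbb E\Phi\le\mathbb E\Psi(Z_0)$. In particular, $\mathbb E\Phi\le0$ if $Z_0=0$ almost surely.*

*(c) Let $K\ge\frac52$, $\rho=\frac{K-1}{K+1}$ and $\eta=\max\big(\frac12,1-\frac3{2K}\big)$. If $\omega(j+1)\le\rho^j\omega(j-1)$ for all $j\ge1$, then $\mathbb E\Phi\le K+\eta$.*

*Proof.* (a) We may take $\omega=\mathbf 1_{\{\pm1\}}$. Then $\varphi(0)=\varphi(\pm2)=0$, and Lemma 1 applies.

(b) Normalize $\omega(0)=1$ and $\omega(2)=s\le\rho$. Then (3) follows from
$$e(1)=s(8-\Psi(2))-\Psi(0),\quad \omega_1(1)\varphi(1)=2(3s-1)_+,\quad e(3)=-s\Psi(2),\quad\omega_1(3)\varphi(3)=2s .$$

(c) Take $\Psi\equiv K+\eta$ and $\alpha=K+\eta-3\ge0$, so that $e(j)=\omega_1(j)\big(j^2-\alpha-4j\beta(j)\big)$. Indices with $\omega_1(j)=0$ contribute nothing and are ignored.

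*Step 1: a lower bound on $\beta$.* For $j\ge1$,
$$\beta(j)\ge\frac{1-\rho^j}{1+\rho^j}=\frac{\sum_k\binom j{2k+1}K^{-2k-1}}{\sum_k\binom j{2k}K^{-2k}}\ge\frac j{K_j},\qquad K_j:=K+\frac{j^2-1}{3K}.$$
After clearing denominators, the last inequality holds coefficient by coefficient, because for $k\ge1$
$$j\binom j{2k}-\binom j{2k+1}=\frac{(j+1)(j-2k+1)}{2k+1}\binom j{2k-1}\le\frac{j^2-1}3\binom j{2k-1}.$$

*Step 2: the first condition in (3).* Let $Q(z)=2\alpha z+\frac4{3K}z(z^2-1)$, which is nonnegative on the nonnegative integers. We show by induction that
$$F(j)\le-Q(j+1)\,\omega(j+1).$$
Equality holds at the initial index, $j=-1$ or $j=0$. Since $\omega(j\mp1)=\omega_1(j)(1\pm\beta(j))/2$, the step from $j-2$ to $j$ reduces to
$$j\Big(1+\frac2K\Big)\le\beta(j)\Big(\alpha+4+\frac{2(j^2+2)}{3K}\Big).$$
By Step 1, it suffices to have
$$K+2+\Big(1+\frac2K\Big)\frac{j^2-1}{3K}\le K+1+\eta+\frac2K+2\,\frac{j^2-1}{3K}.$$
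This holds because $K\ge2$ and $\eta+2/K\ge1$.

*Step 3: the second condition in (3).* By Step 2, it suffices to show for $j\ge1$ that
$$j^2-\alpha-4j\beta(j)+\varphi(j)\le(1+\beta(j))\,Q(j-1)/2 .$$
The left side decreases with $\beta(j)$ and the right side does not, so we may take $\beta(j)=j/K_j$. By convexity, $2\sum_{k\ge2}(K_j-k)_+\le2\int_{3/2}^\infty(K_j-s)_+\,ds$. Hence $\varphi(j)\le\frac j{K_j}(K_j-\frac32)^2$. After substitution and multiplication by $K_j/j$, it remains to check that
$$K_j\Big(j-\eta+\frac{(j-1)(5-j)}{3K}\Big)\le(j-1)\Big(K+1+\eta+\frac{2j(j-2)}{3K}\Big)+\frac74. \tag{4}$$
Let $\sigma=K(1-\eta)=\min(\frac K2,\frac32)$. For $j\ge5$, (4) follows from $\sigma\le(j-1)(1+\eta)$ and $(j+1)(j-\frac12)\le2j(j-2)$. For $j=1,2,3,4$, since $\eta\ge\frac12$, it follows respectively from
$$\sigma\le\frac74,\qquad\sigma+\frac3{2K}+\frac1{K^2}\le\frac94,\qquad\sigma+\frac8{3K}+\frac{32}{9K^2}\le\frac{41}{12},\qquad\sigma+\frac3{2K}+\frac5{K^2}\le\frac{21}4 .$$
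These hold because $K\ge\frac52$, $\sigma\le\frac32$ and $\sigma+\frac3{2K}\le2$. □

## B GOD model proofs

### B.1 Likelihood expression and algorithm

*Proof of Theorem 1.* Let $S_k=\sum_{j<k}(2C_j-1)$. Then $\|C-E_k\|_1=\sum_jC_j-S_k$, so the observation is a uniformly chosen maximizer of $S$. The walks $H^-_i=S_x-S_{x-i}$ and $H_i=S_x-S_{x+i}$ are independent and have the laws of Definition 2. The category $x$ is a maximizer if and only if both are nonnegative. If they return $J$ times to $0$ in total, $x$ is then chosen with probability $\frac1{J+1}=\int_0^1t^J\,dt$. □

A correct comparison is thus a down-step during the first $d$ steps of $H$, and an up-step everywhere else.

*Proof of Theorem 2.* Mark the wrong comparisons with a variable $y$. On functions of $h\ge0$, define
$$\mathcal U\psi(h)=\psi(h+1)+y\,w_t(h-1)\psi(h-1),\qquad\mathcal D\psi(h)=y\,\psi(h+1)+w_t(h-1)\psi(h-1).$$
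The previous proof gives
$$\sum_ku(\mu,x,k)y^k=\int_0^1(\mathcal U^a\mathbf 1)(0)\,(\mathcal D^d\mathcal U^b\mathbf 1)(0)\,dt .$$
We evaluate this expression as follows.

**Algorithm 1** (GOD coefficients)

1. Tabulate $(\mathcal D^d\mathcal U^b\mathbf 1)(h)\in\mathbb Z[t,y]$ for all $h+d+b\le m-1$.
2. For $0\le a,j<m$, compute $\Lambda_{a,j}(y)=\int_0^1t^j(\mathcal U^a\mathbf 1)(0)\,dt$.
3. For all $x\le\mu$, output $\sum_j\Lambda_{a,j}(y)\cdot[t^j](\mathcal D^d\mathcal U^b\mathbf 1)(0)$.

Step 1 fills $O(m^3)$ entries, each at cost $O(m^2)$. Step 2 costs $O(m^4)$. Step 3 multiplies $O(m^3)$ pairs of polynomials of degree less than $m$. All the numbers are at most $2^m$, and their denominators divide $\operatorname{lcm}(1,\dots,2m)=2^{O(m)}$. □

**Remark.** The same representation proves the counting identity in Conjecture 5 of Michel et al. [2024]. There are $n_k=\binom k{\lfloor k/2\rfloor}$ nonnegative paths of length $k$, so $\sum_c|\operatorname{argmin}_k\|c-E_k\|_1|=\sum_xn_{x-1}n_{m-x}$. By the classical decomposition at the first minimum, $n_{x-1}n_{m-x}$ also counts the paths of length $m$ that first reach their minimum at time $x\ge1$. The sum is therefore $2^m-\binom m{\lfloor m/2\rfloor}$.

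### B.2 Curvature and two copies

We fix $\pi\in[\frac12,1)$. For a positive function $P$ of $\pi$, let $\kappa(P)=-(2\pi q)^2(\log P)''$. Let $\mathbb P_t$ be the law of $(H^-,H)$ reweighted by the products in Definition 2 and normalized. We set
$$f(t)=\mathbb E_t[H^-_a+H_N],\qquad g(t)=\mathbb E_t[H_d].$$
These functions are continuous on $[0,1]$, because $L_0R_0>0$.

Let $\xi_i=1$ if step $i$ is a correct comparison, and $\xi_i=-1$ otherwise. The log-probability of the step has derivative $(\xi_i-\tau)/(2\pi q)$, and its second derivative is minus the square of this quantity. Hence
$$\kappa(R_t)=\sum_{i=1}^N\mathbb E_t(\xi_i-\tau)^2-\operatorname{Var}_t\Big(\sum_{i=1}^N\xi_i\Big), \tag{5}$$
and likewise for $L_t$. The sum of the $\xi_i$ is $H^-_a$ on the left walk and $H_N-2H_d$ on the right walk. Let $\nu$ be the law on $[0,1]$ with density proportional to $L_tR_t$. Differentiating Theorem 1 twice gives
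$$\kappa\big(\Pr(x|\mu,\cdot)\big)=\mathbb E_\nu\big[\kappa(L_t)+\kappa(R_t)\big]-\operatorname{Var}_\nu(f-2g). \tag{6}$$

Until the end of B.4, we fix $t\in(0,1]$. Let $H,H'$ be independent copies of $H$ under $\mathbb P_t$, and let $M=(H+H')/2$ and $\Delta=(H-H')/2$. At each step, exactly one of $M$ and $\Delta$ moves. Let $n$ be the number of moves of $\Delta$ after time $d$, and let $Z_0=\Delta_d,Z_1,\dots,Z_n=\Delta_N$ be its successive positions. Finally, let $A(h)$ be the sum of $\prod_{i=1}^dw_t(h_i)$ over the $\pm1$ paths $(h_i)$ of length $d$ from $0$ to $h$.

**Lemma 3.** *Given $(M_d,\dots,M_N)$, the path $Z$ is a confined walk, and $\omega(z)$ is $A(M_d+z)A(M_d-z)$ times a peaked function. Moreover,*
$$\kappa(R_t)=d(1+\tau^2)+2\tau g(t)-\Xi,\qquad\Xi:=2\,\mathbb E\Phi-\sum_{i>d}(\mathbb E_t\xi_i-\tau)^2. \tag{7}$$

*Proof.* The first $d$ steps of the two copies have probability $q^{d+M_d}\pi^{d-M_d}$. Each later pair of steps has probability $\pi^2$, $q^2$ or $\pi q$, according to the increment of $M$. These factors are constant under the conditioning. What remains is
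$$A(M_d+\Delta_d)A(M_d-\Delta_d)\prod_{i>d}w_t(M_i+\Delta_i)\,w_t(M_i-\Delta_i).$$
The factor of index $i$ is a peaked function of $\Delta_i$. The first factor is peaked because $A$ is log-concave on its parity class (Lemma 4 below). Grouping the factors between successive moves of $\Delta$ proves the first claim.

For the second claim, we insert in (5) the identities $\operatorname{Var}_t(H_N-2H_d)=2\,\mathbb E(Z_n-2Z_0)^2$, $\sum_{i>d}\operatorname{Var}_t\xi_i=2\,\mathbb En$ and $\sum_{i\le d}(\xi_i-\tau)^2=d(1+\tau^2)+2\tau H_d$. □

For a walk whose drift does not change, we can run the same argument from time $0$, where $Z_0=0$. Theorem 4(b) then gives $\kappa\ge\sum_i(\mathbb E_t\xi_i-\tau)^2$. Since the first step must go up,
$$\kappa(L_t)\ge(1-\tau)^2\ \text{ if }a\ge1,\qquad\kappa(R_t)\ge\begin{cases}(1-\tau)^2&\text{if }d=0,\ b\ge1,\\(1+\tau)^2&\text{if }d=1,\text{ or if }d\ge1,\ b=0.\end{cases} \tag{8}$$
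The case $d=1$ follows from (7), with $Z_0=0$ and $g=1$.

### B.3 The walk before and after time $d$

**Lemma 4.** *We have $A(h-2)A(h+2)\le\rho_dA(h)^2$ for all $h$. Here $\rho_d=0$ for $d\le3$, $\rho_d=\frac{d-5}{d-1}$ for $d\ge11$, and*

| $d$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $\rho_d$ | $\frac29$ | $\frac5{16}$ | $\frac9{25}$ | $\frac37$ | $\frac{49}{100}$ | $\frac{128}{243}$ | $\frac{14}{25}$ |

*Consequently, the weight in Lemma 3 satisfies $\omega(j+1)\le\rho_d^{\,j}\,\omega(j-1)$ for all $j\ge1$.*

*Proof.* Only the case $2\le h\le d-2$ with $h\equiv d\pmod 2$ needs an argument. The number of nonnegative paths with $U$ up-steps and $D$ down-steps is the ballot number
$$\operatorname{bal}(U,D)=\binom{U+D}D\frac{U-D+1}{U+1}.$$
Among them, $\operatorname{bal}(U-1,D-j)$ return exactly $j$ times to $0$. Indeed, deleting the $j$ steps that arrive at $0$ is a bijection onto the strictly positive paths with $U$ up-steps and $D-j$ down-steps. Its inverse inserts a down-step after the last visit to each level $1,\dots,j$. Summing over the number of returns, and cutting paths at their last up-step, we find that $\operatorname{bal}(U,D-j)$ paths have at least $j$ returns. For $U+D=d$ and $U-D=h$, their proportion is
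$$\theta_j(D)=\frac{D(D-1)\cdots(D-j+1)}{d(d-1)\cdots(d-j+1)}\Big(1+\frac j{d-2D+1}\Big). \tag{9}$$
This is a product of nonnegative, nondecreasing, convex sequences in $D\in\{0,\dots,\lfloor d/2\rfloor\}$, so it is convex. Hence
$$\frac{A(h)}{\operatorname{bal}(U,D)}=1-(1-t)\sum_{j=1}^dt^{j-1}\theta_j(D)$$
is positive and concave in $D$, and therefore log-concave. It thus suffices to treat $t=1$.

For $t=1$ and $s=(h+1)^2$, the ballot formula gives
$$\frac{A(h-2)A(h+2)}{A(h)^2}=\frac{s-4}s\cdot\frac{(d+1)^2-s}{(d+3)^2-s}.$$
The table lists the maximum over the admissible values of $h$, of which there are at most four. In general, this ratio is at most $\frac{d-5}{d-1}$ if and only if
$$s^2-(6d+10)s+(d-1)(d+1)^2\ge0 .$$
For $d\ge12$, the discriminant is negative. For $d=11$, the left side is $(s-36)(s-40)$, which is nonnegative at perfect squares.

Finally, the ratio $A(h+2)/A(h)$ is multiplied by at most $\rho_d$ when $h$ increases by $2$. Applying this $j$ times gives the bound on $\omega$. □

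For $h\ge0$, let $B(h)=B_b(h)$ be the mean of $\prod_{i>d}w_t(H_i)$ given $H_d=h$, before reweighting. It is positive and nondecreasing in $h$. We set $r_h=B(h)/B(h+2)$.

**Lemma 5.** *We have $r_h\ge\frac h{h+2}$, and $\pi^2\le r_0\le\pi$ if $b\ge1$. Moreover,*
$$\mathbb E\big[\Phi\,\big|\,\{H_d,H'_d\}=\{h,h+2\}\big]\le3-2r_h .$$

*Proof.* For $b\ge1$, let $s_1\le s_2\le s_3$ be the values of $w_tB_{b-1}$ at $h-1$, $h+1$ and $h+3$, with $s_1=0$ if $h=0$. Then
$$B(h)=\pi s_2+qs_1,\qquad B(h+2)=\pi s_3+qs_2 .$$

The first bound is trivial for $b=0$ or $h=0$. Otherwise, induction on $b$ gives $s_1\ge\frac{h-1}{h+1}s_2$ and $s_3\le\frac{h+3}{h+1}s_2$, so that $r_h\ge\frac{h+\tau}{h+2+\tau}\ge\frac h{h+2}$.

For $h=0$, we have $B(0)=\pi s_2$ and $B(2)\ge s_2$. Thus $r_0\le\pi$, with equality if $b=1$. If $b\ge2$, then $B_b(0)\ge\pi^2B_{b-2}(2)\ge\pi^2B_b(2)$.

A confined walk conditioned on $|Z_0|=1$ is still confined. By Theorem 4(a) and symmetry, the last claim therefore follows from
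$$G_b(h):=B(h)B(h+2)\,\mathbb E[-\zeta_1|H_d=h+2,H'_d=h]\le B(h)\big(B(h+2)-B(h)\big).$$
Both sides vanish for $b=0$. Conditioning on the first pair of steps and using induction, we get
$$\begin{aligned}G_b(h)&=\pi q(s_2^2-s_1s_3)+\pi^2G_{b-1}(h+1)+q^2w_t(h-1)G_{b-1}(h-1)\\&\le\pi q(s_2^2-s_1s_3)+\pi^2s_2(s_3-s_2)+q^2s_1(s_2-s_1)\\&=B(h)\big(B(h+2)-B(h)\big)-2\pi q\,s_1(s_3-s_2).\qquad\square\end{aligned}$$

The same formulas describe step $d+1$ when $b\ge1$. The quantity $\lambda_h=\mathbb E_t[\xi_{d+1}|H_d=h]-\tau$ equals $2q(1-s_1/B(h))$, so
$$\lambda_h\ge0,\qquad\lambda_0=2q,\qquad\lambda_2=2q(1-r_0/\pi). \tag{10}$$

### B.4 Curvature for fixed $t$

For $d\ge3$, we define
$$k_d=\epsilon_d+2\tau+(d-2)\tau^2,\qquad\epsilon_3=\epsilon_4=\epsilon_5=\tfrac23,\quad\epsilon_6=\tfrac34,\quad\epsilon_d=1\ \ (d\ge7).$$

**Lemma 6.** *If $d\ge3$ and $b\ge1$, then $\kappa(R_t)\ge k_d$.*

*Proof.* Since $w_tB$ is nondecreasing, step $d$ goes up with probability at least $q$ under $\mathbb P_t$. If $d$ is even, $H_d\ge2$ on this event. If $d$ is odd, $H_d\ge1$ always. In both cases $g(t)\ge1-\tau$. By (7), it suffices to prove that $\Xi\le d-\epsilon_d$.

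We apply Theorem 4 conditionally on $(M_d,\dots,M_N)$, using Lemma 4. The parity of $Z_0$ is determined by $M_d$. Since $Z_0$ is the difference of two independent copies of the integer $(H_d+d)/2$, it is odd with probability at most $\frac12$.

*Case $d\ge7$.* We use Theorem 4(c) with $K=\frac52,3,\frac{10}3,\frac{15}4$ for $d=7,8,9,10$, and with $K=\frac{d-3}2$ for $d\ge11$. In each case $\rho_d\le\frac{K-1}{K+1}$ and $\Xi\le2(K+\eta)\le d-1$.

*Case $d=6$.* For odd $Z_0$, Theorem 4(c) with $K=\frac52$ bounds the conditional mean of $\Phi$ by $3$. For even $Z_0$, Theorem 4(b) applies with $\Psi\equiv\frac94$, since $\frac9{25}\cdot\frac{23}4+\frac4{25}<\frac94$. Hence $\Xi\le3+\frac94=6-\frac34$.

*Cases $d=3$ and $d=5$.* An odd $Z_0$ corresponds to heights $\{h,h+2\}$ with $h\ge1$, and Lemma 5 gives the bound $\frac73$. For even $Z_0$, Theorem 4(b) gives the bound $0$ if $d=3$, and the bound $2$ if $d=5$ since $6\rho_5<2$. Hence $\Xi\le\frac73$ and $\Xi\le\frac{13}3$ respectively.

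*Case $d=4$.* Let $p_h=\mathbb P_t(H_4=h)$. When $M_4\in\{0,4\}$, we have $Z_0=0$ and the contribution to $\mathbb E\Phi$ is nonpositive. When $M_4=2$, Theorem 4(b) applies with $\Psi(0)=\frac43$ and $\Psi(2)=2$. When $M_4\in\{1,3\}$, we use Lemma 5, with $r_2\ge\frac12$. By (10), we also have $(\mathbb E_t\xi_5-\tau)^2\ge2p_0p_2\lambda_0\lambda_2$. Altogether,
$$\Xi\le\big[12-8r_0-8q^2(1-r_0/\pi)\big]p_0p_2+8p_2p_4+\tfrac83p_2^2+8p_0p_4 .$$
The bracket decreases with $r_0$, and $r_0\ge\pi^2$. It is therefore at most $12-8\pi^2-8q^3$, which decreases with $\pi$ and equals $9$ at $\pi=\frac12$. Writing $p_2=p$, $p_0=\frac{1-p}2+s$ and $p_4=\frac{1-p}2-s$, and using $ps-8s^2\le p^2/32$, we get
$$\Xi\le\tfrac{17}2p(1-p)+\tfrac83p^2+2(1-p)^2+ps-8s^2\le2+\tfrac92p-\tfrac{19}5p^2<\tfrac{10}3.\qquad\square$$

### B.5 Dependence on $t$

Let $\delta_f=f(0)-f(1)$ and $\delta_g=g(0)-g(1)$.

**Lemma 7.** *The functions $f$ and $g$ are nonincreasing on $[0,1]$. Moreover:*

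*(a) If $a\ge1$, then $\mathbb E_0H^-_a-\mathbb E_1H^-_a\le1-\tau$. The same bound holds for $H_N$ if $d=0$ and $b\ge1$.*

*(b) If $d\ge1$, then $\mathbb E_0H_N-\mathbb E_1H_N\le1+\tau$ and $\delta_g\le1+\tau$.*

*(c) If $d\ge3$ and $b\ge1$, then $\delta_g^2\le k_d$.*

*Proof.* Consider nonzero nonnegative vectors on one parity class of $\{0,1,2,\dots\}$. Write $v\preceq v'$ if $v(h)v'(h')\ge v(h')v'(h)$ for all $h<h'$. This likelihood ratio order is transitive, it is compatible with pointwise products, and it orders the means of normalized vectors. Decreasing the entry at $0$ moves a vector up in this order.

Let $T_p$ be the matrix on $\{0,1,2,\dots\}$ with entries $T_p(h,h+1)=p$ and $T_p(h,h-1)=1-p$. Between the two parity classes it is bidiagonal and nonnegative, so its $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, it preserves $\preceq$ on both row and column vectors.

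The law of $H_i$, or of $H_i^-$, is proportional to the pointwise product of a forward vector and a backward vector. Both are built from the matrices $T_p$ and from multiplications by $w_t$. Since $w_{t'}\preceq w_t$ for $t<t'$, every mean height is nonincreasing in $t$.

Under $\mathbb P_0$, the first step goes up and the walk then stays at height at least $1$. Removing this step and subtracting $1$ gives a walk with $t=1$ and one step fewer. Note also that $v\mapsto vT_p$ changes the mean by at least $2p-1$, because discarding the mass at $-1$ only increases it. With $p=\pi$, this proves (a).

(b) The matrices $T_qT_\pi$ and $T_\pi T_q$ differ only at the entry $(0,0)$, where they equal $q^2$ and $\pi^2$ respectively. Exchanging $T_q$ with $T_\pi$ a total of $b$ times, we obtain for every row vector $v$
$$vT_\pi^bT_q\preceq vT_qT_\pi^b,\qquad T_\pi^b\mathbf 1\preceq T_\pi^bT_q\mathbf 1\preceq T_qT_\pi^b\mathbf 1, \tag{11}$$
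where we used $\mathbf 1\preceq T_q\mathbf 1=(q,1,1,\dots)$. Let $v$ be row $0$ of $T_q^{d-1}$.

The law of $H_N-1$ under $\mathbb P_0$ is proportional to $vT_\pi^b$, and the law of $H_N$ under $\mathbb P_1$ is proportional to $vT_qT_\pi^b$. The first relation in (11) thus gives $\mathbb E_1H_N\ge\mathbb E_0H_N-1-\tau$.

The law of $H_d-1$ under $\mathbb P_0$ is proportional to the pointwise product of $v$ and $T_\pi^b\mathbf 1$. The law of $H_{d-1}$ under $\mathbb P_1$ is proportional to that of $v$ and $T_qT_\pi^b\mathbf 1$. The second relation in (11) gives $g(0)-1\le\mathbb E_1H_{d-1}$, that is,
$$\delta_g\le2P_\downarrow,\qquad P_\downarrow:=\mathbb P_1(H_d<H_{d-1}).$$
Since $w_1B$ is nondecreasing, $P_\downarrow\le\pi$. This proves (b).

(c) For $d\ge7$, the claim follows from (b). Let $3\le d\le6$ and $t=1$. Given $H_d=h$, step $d$ goes down with probability $\theta_1(\frac{d-h}2)$, which decreases with $h$ by (9). We have $B_1=(\pi,1,1,\dots)\preceq B_b$, because $B_b$ is nondecreasing and $r_0\le\pi$. So $P_\downarrow$ is largest for $b=1$, which we now assume.

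Let $s$ be the total mass of $v$ above its lowest level, divided by the mass of that level. For $d=3,4,5,6$, the numbers of nonnegative paths of length $d-1$, sorted by final height, are $(1,1)$, $(2,1)$, $(2,3,1)$ and $(5,4,1)$. Raising the final height by $2$ costs a factor $q/\pi\le2q\le1$. Hence $s$ is at most $2q$, $q$, $4q$ and $2q$ respectively. From a level at least $2$, the last two steps are unconstrained.

If $d$ is odd, the lowest level is $0$, and $P_\downarrow=\frac{\pi s}{q+s}\le\frac45\pi$. Hence $\delta_g^2\le\frac{16}{25}(1+\tau)^2\le k_d$.

If $d$ is even, the lowest level is $1$. We have $1-\pi q+s\le\frac{d+1}4$, and so
$$P_\downarrow=\frac{\pi^2+\pi s}{\pi^2+q+s}=\pi\Big(1-\frac{q^2}{1-\pi q+s}\Big)\le\pi\Big(1-\frac{(1-\tau)^2}{d+1}\Big).$$
It follows that
$$\delta_g^2\le(1+\tau)^2-\frac{2d+1}{(d+1)^2}(1-\tau^2)^2\le\frac{d^2}{(d+1)^2}+2\tau+2\tau^2 .$$
This is at most $k_d$, because $\frac{16}{25}<\frac23$ and $\frac{36}{49}<\frac34$. □

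### B.6 Concavity

*Proof of Theorem 3.* We show that (6) is positive. The law $\nu$ has a positive density. A continuous function whose range has length at most $\delta$, with $\delta>0$, therefore has variance strictly less than $\delta^2/4$.

**Case $d=0$.** Here $g=0$. Let $j\in\{1,2\}$ be the number of nonzero lengths among $a$ and $b$. By Lemma 7(a) and (8),
$$\operatorname{Var}_\nu f\le\frac{j^2(1-\tau)^2}4<j(1-\tau)^2\le\kappa(L_t)+\kappa(R_t).$$

From now on $d\ge1$. By Lemma 7 and (8), one of the following holds:
$$a=0,\quad\delta_f\le1+\tau,\quad\kappa(L_t)=0;\qquad\text{or}\qquad a\ge1,\quad\delta_f\le2,\quad\kappa(L_t)\ge(1-\tau)^2. \tag{12}$$

**Case $d\ne2$ or $b=0$.** Let $k=(1+\tau)^2$ if $d=1$ or $b=0$, and let $k=k_d$ otherwise. By (8) and Lemmas 6 and 7, we have $\kappa(R_t)\ge k\ge\delta_g^2$. We also have $k\ge\frac23+2\tau+\tau^2$. Let $k'=k$ if $a=0$, and $k'=k+(1-\tau)^2$ if $a\ge1$. Then (12) gives
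$$\kappa(L_t)+\kappa(R_t)\ge k'\ge\max\big(\delta_f^2/4,\ \delta_g^2\big).$$
As $f$ and $g$ are both nonincreasing, the range of $f-2g$ has length at most $\max(\delta_f,2\delta_g)\le2\sqrt{k'}$. Hence $\operatorname{Var}_\nu(f-2g)<k'$, and (6) is positive.

**Case $d=2$ and $b\ge1$.** Let $p=p(t)=\mathbb P_t(H_2=0)$, so that $g=2-2p$. We have $\frac p{1-p}=\frac{\pi tr_0}q$, hence $(1-p)r_0\ge qp/\pi$. Theorem 4(b), Lemma 5 and (10) give
$$\Xi\le4p(1-p)(3-2r_0)-4q^2p^2\le12p-\Gamma p^2,$$
where
$$\Gamma=12+\frac{8q}\pi+4q^2=\frac{21+3\tau-\tau^2+\tau^3}{1+\tau}.$$
By (7), it follows that $\kappa(R_t)\ge2+4\tau+2\tau^2-(12+4\tau)p+\Gamma p^2$.

Two nonincreasing functions have nonnegative covariance, so
$$\operatorname{Var}_\nu(f-2g)\le\operatorname{Var}_\nu f+16\operatorname{Var}_\nu p .$$
By (12),
$$\operatorname{Var}_\nu f-\mathbb E_\nu\kappa(L_t)\le\max\Big(\frac{(1+\tau)^2}4,\ 2\tau-\tau^2\Big)\le\frac14+\tau .$$
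With $\bar p=\mathbb E_\nu p$, it therefore remains to prove that
$$G:=(12+4\tau)\bar p+(16-\Gamma)\,\mathbb E_\nu p^2-16\bar p^2<\tfrac74+3\tau+2\tau^2 .$$

If $\Gamma\ge16$, we use $\mathbb E_\nu p^2\ge\bar p^2$ and $\Gamma\ge\frac{21}{1+\tau}$:
$$G\le(12+4\tau)\bar p-\Gamma\bar p^2\le\frac{(6+2\tau)^2}\Gamma\le\frac{36+60\tau+28\tau^2+4\tau^3}{21}<\tfrac74+3\tau+2\tau^2 .$$

If $\Gamma<16$, we use $\mathbb E_\nu p^2\le\bar p$, which gives $G\le(28+4\tau-\Gamma)^2/64$. Since $\tau^3\ge\tau^2-\frac\tau4$,
$$(1+\tau)\big(\Gamma-18+\tfrac{13}2\tau\big)=3-\tfrac{17}2\tau+\tfrac{11}2\tau^2+\tau^3\ge3-\tfrac{35}4\tau+\tfrac{13}2\tau^2>0 .$$
Hence $G\le(10+\frac{21}2\tau)^2/64$, and
$$64\big(\tfrac74+3\tau+2\tau^2\big)-\big(10+\tfrac{21}2\tau\big)^2=12-18\tau+\tfrac{71}4\tau^2>0 .$$
The final quadratics in the last two displays are positive because their discriminants are negative.

This proves the strict inequality for $\frac12\le\pi<1$. Log-concavity on $[\frac12,1]$ follows by continuity. □
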